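\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\spark}{\operatorname{spark}}

\begin{document}
\title{Sharp Spark Bounds for Parallel-Class Measurement Matrices in Planes of Large Prime Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The class-II measurement matrices of Xia, Liu, Jiang and Zheng are built from $\gamma$ parallel classes of a Euclidean plane and have spark at least $2\gamma$. This paper determines how far the bound can be raised when the plane has large prime order $p$, all columns are kept, and $\delta p\le\gamma\le p-1$ for a fixed $\delta>0$. For all but $O(\delta^{-2})$ values of $\gamma$, the least possible spark is exactly $2d$, where $d$ is the smallest divisor of $p-1$ or $p+1$ with $d\ge\gamma$. The minimizing sets of classes are identified. The largest possible spark, $2p-2$, is attained by consecutive slopes throughout this range, and by every choice of classes once $\gamma\ge(p+3)/2$. Random classes attain it with high probability already for $\gamma\ge6\sqrt p$. The main step describes the binary forms of bounded rank that have many zeros in a prime field.
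\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{ompressed} sensing reconstructs a signal $\mathbf x\in\mathbb R^n$ having at most $k$ nonzero entries from $m<n$ linear measurements $H\mathbf x$. The \emph{spark} of $H$ \cite{de} is the least weight of a nonzero null vector,
\[
\spark(H)=\min\{\|\mathbf w\|_0: H\mathbf w=\mathbf 0,\ \mathbf w\ne\mathbf 0\}.
\]
All $k$-sparse signals are recovered by $\ell_0$-minimization if and only if $\spark(H)>2k$. Thus the spark gives the exact limit of worst-case recovery with $H$.

Xia, Liu, Jiang and Zheng \cite{xia} proposed binary matrices whose rows are the lines in $\gamma$ parallel classes of the plane $EG(2,q)$. For these \emph{class-II} matrices they proved
\begin{equation}\label{old}
\spark(H)\ge2\gamma .
\end{equation}
Their Remark 1 considers $\gamma=cq$, where the ratio $m/n=c$ is fixed, and notes a constant-factor gap to the square-root bottleneck. Since the spark never exceeds $2q$, that constant is all that can be gained in this regime. We ask what its true value is, and how it depends on which classes are selected.

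The same threshold $k<\gamma$ is known for $\ell_1$-minimization \cite{lx,lv}. For prime $q$, Lev \cite{lev} derived a more general form of (\ref{old}) from an uncertainty inequality of Bir\'o and Lev \cite{bl}, and gave examples of equality for special values of $\gamma$. Configurations of that kind also occur in the study of 3-nets \cite{bkm}. For random classes, the expansion theorem of Lund and Potukuchi \cite{lp} gives spark $\Omega(q)$ from $O(\sqrt q\log q)$ classes. For arbitrary classes we know of no earlier improvement on the constant in (\ref{old}).

Let $q=p$ be prime. Write $\mathcal D$ for the set of positive integers $d\le p-1$ that divide $p-1$ or $p+1$, and put
\[
D(x)=\min\{d\in\mathcal D:d\ge x\}.
\]
Fix $\delta>0$, let $p$ be large in terms of $\delta$, and let $\gamma\le p-1$. Our results for the $\gamma p\times p^2$ matrices are as follows.
\begin{itemize}
\item \emph{The optimal bound for arbitrary classes.} For $\gamma\ge\delta p$, with at most $10/\delta^2$ exceptional values of $\gamma$, the minimum spark is exactly $2D(\gamma)$ (Theorem \ref{main}). Some exceptions do occur. The minimum is $p+1$ at $\gamma=(p+1)/2$, and one more class raises it to $2p-2$.
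\item \emph{The cause of small spark.} For $\gamma\ge\delta p$, the spark exceeds $2\sqrt m$ unless all but a bounded number of the classes lie in one multiplicative coset of order at most $\sqrt m$ (Theorem \ref{dich}).
\item \emph{Choices with the largest spark.} The maximum $2p-2$ is attained by $\gamma\ge\delta p$ consecutive slopes, and with high probability by $\gamma\ge6\sqrt p$ random classes. For these choices, deleting two or more blocks of columns as in \cite{xia} gives spark exactly $2p$ (Theorem \ref{best}).
\end{itemize}
The jump at $(p+3)/2$ resembles the gaps found by R\'edei and Megyesi \cite{redei} and by G\'acs \cite{gacs} in the number of directions determined by $p$ points. Here the points carry arbitrary real weights.

Our starting point is to bound the weight of a null vector by the catalecticant ranks of its first nonzero moment. This is the inequality used by Alpers \cite[Lemma 3.1]{alpers} for X-rays of lattice sets, where the ranks are then estimated 2-adically. We apply it modulo $p$. The new part is Proposition \ref{zeros}, which describes the zeros of the resulting forms. Its proof uses Stepanov's method, in the style of \cite{hbk,gw}, followed by Kummer theory.

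Section \ref{sec:mat} defines the matrices and exhibits sparse null vectors. Section \ref{sec:spark} proves the lower bounds. Examples follow in Section \ref{sec:ex}, and Section \ref{sec:con} discusses what remains open.

\section{Measurement Matrices from Parallel Classes}\label{sec:mat}
Throughout, $p$ is an odd prime, $\K$ is an algebraic closure of $\F_p$, and $U_d\subset\K$ is the group of $d$-th roots of unity. A \emph{form} is a homogeneous polynomial in two variables.

\subsection{The Class-II Matrices}
Let $\PP$ be the projective line over $\F_p$. Its point $[\xi]=[\xi_1:\xi_2]$ labels the class of lines $\xi_1x+\xi_2y=\mathrm{const}$. For $A\subset\PP$ with $|A|=\gamma$ and $2\le\gamma\le p-1$, let $H_A$ be the $\gamma p\times p^2$ line-point incidence matrix of these classes. Its null vectors are the functions on $\F_p^2$ whose sum along each selected line is zero.

Let $H_{A,\rho}$ be any submatrix obtained by keeping the points on $\rho\ge2$ lines of one class outside $A$. The matrices $H(\gamma,\rho,p)$ of \cite{xia} have this shape, and $H_{A,p}=H_A$. Deleting columns cannot lower the spark, so lower bounds for $H_A$ also hold for $H_{A,\rho}$.

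\subsection{Cosets of Classes and Sparse Null Vectors}
Let $L_1,L_2$ be independent linear forms and $\tau=L_2/L_1$. We use two cases.
\begin{itemize}
\item \emph{Split:} both forms are defined over $\F_p$. Then $\tau$ maps the points of $\PP$ with $L_1L_2\ne0$ bijectively onto $U_{p-1}$.
\item \emph{Nonsplit:} the forms are conjugate over $\F_{p^2}$. Then $\tau(\xi)=L_1(\xi)^{p-1}$ maps $\PP$ bijectively onto $U_{p+1}$.
\end{itemize}
We write $U_{p\mp1}$ for the group that applies.

\begin{Definition}
If $d\in\mathcal D$ divides $p\mp1$, the preimage in $\PP$ of a coset of $U_d$ in $U_{p\mp1}$ is called a \emph{coset of order $d$}.
\end{Definition}

The following constructions are variants of the examples in \cite{lev} and of Megyesi's example in \cite{redei}.

\begin{Proposition}\label{upper}
We have $\spark(H_A)\le2p-2$ and $\spark(H_{A,\rho})\le2p$. If $A$ lies in a coset of order $d$, then $\spark(H_A)\le2d$.
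\end{Proposition}
\begin{IEEEproof}
If $\ell\ne\ell'$ are lines whose classes are outside $A$, then $1_\ell-1_{\ell'}$ is a null vector. Intersecting lines give the first bound. Two of the $\rho$ retained lines give the second.

For a split coset, choose coordinates in which its lines are $x+\zeta y=z$ with $\zeta\in U_d$. Such a line meets each of $U_d\times\{0\}$ and $\{0\}\times U_d$ once if $z\in U_d$, and misses both otherwise. The difference of their indicators is a null vector.

For a nonsplit coset, identify $(x,y)$ with $L_1(-y,x)\in\F_{p^2}$. Distinct points $u,v$ then lie on a line of class $[\xi]$ exactly when $(u-v)^{p-1}=\tau(\xi)$. Take $g\in U_{p+1}\setminus U_d$. By rescaling $L_1$, we may assume that $\tau$ maps the coset onto $-g^{-1}U_d$. For distinct $u,v\in U_{p+1}$ we have $(u-v)^{p-1}=-1/(uv)$. So for $[\xi]$ in the coset, $u\mapsto-1/(u\tau(\xi))$ matches $U_d$ with $gU_d$ along lines of that class. Hence $1_{U_d}-1_{gU_d}$ is a null vector.
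\end{IEEEproof}

\section{Spark Analysis in Planes of Prime Order}\label{sec:spark}

\subsection{A Lower Bound from Binary Forms}
Let $G\in\F_p[X,Y]$ be a nonzero form of degree $j$, where $1\le j<p$. Its \emph{zeros} always mean its distinct zeros in $\PP$. Since $j<p$, there is a unique linear functional $\Lambda$ on forms of degree $j$ in $x,y$ with
\begin{equation}\label{G}
G(X,Y)=\Lambda\big((Xx+Yy)^j\big).
\end{equation}
A form $Q(x,y)$ of degree $i\le j$ is \emph{apolar} to $G$ if $\Lambda(QR)=0$ for all forms $R$ of degree $j-i$. We call the least degree $s$ of a nonzero apolar form the \emph{rank} of $G$; it is also known as the border rank. Counting dimensions gives $1\le s\le j/2+1$. Put
\[
\nu(G)=s(j+2-s),
\]
and call $G$ \emph{light} if $\nu(G)<2p$. The expression $s(j+2-s)$ increases with $s$ in the allowed range, and it exceeds $sj/2$. Thus a light form has
\begin{equation}\label{srange}
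s<4p/j .
\end{equation}

\begin{Theorem}\label{moment}
Suppose $H_A$ has a nonzero null vector of weight $W<2p$, over $\mathbb R$ or over $\F_p$. Then some light form $G$ vanishes on $A$ and satisfies $\nu(G)\le W$.
\end{Theorem}
\begin{IEEEproof}
A real dependence among integer columns gives an integer dependence among them with coprime coefficients. Its reduction modulo $p$ is nonzero. We may therefore start from a null vector $f:\F_p^2\to\F_p$. For any polynomial $P$, define $\Lambda(P)=\sum_{u,v}f(u,v)P(u,v)$.

The function $f$ is represented by the polynomial
\begin{equation}\label{interp}
\sum_{u,v}f(u,v)\big(1-(x-u)^{p-1}\big)\big(1-(y-v)^{p-1}\big).
\end{equation}
The coefficient of $x^iy^l$ here is the value of $\Lambda$ on a polynomial of degree at most $2p-2-i-l$. If $\Lambda$ vanished in all degrees below $p$, then (\ref{interp}) would have degree at most $p-2$. It would vanish at no more than $(p-2)p$ points, contrary to $W<2p$.

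Let $j\le p-1$ be the least degree in which $\Lambda\ne0$, and define $G\ne0$ by (\ref{G}). Grouping the points by lines of class $[\xi]$ shows that $G(\xi)=0$ for $[\xi]\in A$. In particular $j\ge\gamma$.

Let $r_i$ be the rank of the pairing $\Lambda(PR)$ between forms of degrees $i$ and $j-i$. On all polynomials of degree at most $j$, the bilinear form $\Lambda(PR)$ has rank at most $W$. Its block in degrees $(i,i')$ is zero when $i+i'<j$. Selecting a largest nonsingular submatrix in each block $(i,j-i)$ gives a nonsingular block triangular matrix. Hence, as in \cite{alpers}, $W\ge\sum_ir_i$.

Let $Q\ne0$ be apolar of degree $s$, and let $Q'\ne0$ be apolar of degree $i\le j+1-s$. Let their greatest common divisor $Q_0$ have degree $e$. The coprime forms $Q/Q_0$ and $Q'/Q_0$ generate all forms of degree at least $s+i-2e-1$, which includes degree $j-e$. So $Q_0$ is apolar, $e=s$, and $Q$ divides $Q'$. Together with $r_i=r_{j-i}$, this gives $r_i=\min\{i+1,j-i+1,s\}$. These numbers sum to $s(j+2-s)$.
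\end{IEEEproof}

We also need Sylvester's classical decomposition \cite{ik}. We recall the proof to cover characteristic $p$.

\begin{Lemma}\label{syl}
A form over $\F_p$ of degree $j<p$ and rank $s$ can be written over $\K$ as
\begin{equation}\label{dec}
G=\sum_{i=1}^tC_iL_i^{\,j+1-e_i},\qquad e_1+\dots+e_t=s .
\end{equation}
Here the $L_i$ are pairwise nonproportional linear forms, and $C_i\ne0$ is a form of degree $e_i-1$. The Frobenius map permutes the $L_i$ up to scalars and preserves the $e_i$. In suitable coordinates over $\F_p$, we have $L_i=X+\beta_iY$ for all $i$.
\end{Lemma}
\begin{IEEEproof}
Since $s<p+1$, we can choose coordinates in which an apolar form of degree $s$ over $\F_p$ is $\prod_i(y-\beta_ix)^{e_i}$. Apolarity is then a linear recurrence for the sequence $\Lambda(x^{j-l}y^l)$, $0\le l\le j$. Its solutions are spanned by the sequences $\binom le\beta_i^{l-e}$ with $0\le e<e_i$. Such a sequence contributes $\binom jeY^e(X+\beta_iY)^{j-e}$ to (\ref{G}), which gives (\ref{dec}). If some $C_i$ were zero, there would be an apolar form of smaller degree over $\K$, and hence over $\F_p$.
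\end{IEEEproof}

If $t=1$, then $G$ has at most $s$ zeros. If $t=2$, then $L_1,L_2$ can be taken split or nonsplit.

\subsection{Light Forms with Many Zeros}
From now on $\delta\in(0,1)$ is fixed, $p$ is large in terms of $\delta$, and implied constants depend only on $\delta$. The next lemma is proved in the appendix.

\begin{Lemma}\label{step}
For every integer $\sigma\ge2$ and every $\eta>0$ there is $R$ such that the following holds for large $p$. Let
\[
g(T)=\sum_{i=1}^tc_i(T)(T+\beta_i)^N,
\]
where $2\le t\le\sigma$, $0\le N<p$, the $\beta_i\in\K$ are distinct, and the $c_i\in\K[T]$ are nonzero of degree at most $\sigma$. If $g$ vanishes at $\eta p$ or more points of $\F_p$, then $bN=hp+r$ for some integers $b,h,r$ with $1\le b\le R$ and $|r|\le R$.
\end{Lemma}

Fix coprime positive integers $b,h$. Call a nonzero linear form $L$ \emph{rational} if it is defined over $\F_p$. Call it \emph{quadratic} if it is defined over $\F_{p^2}$ and is not proportional to a rational form. For $\xi\in\F_p^2$ with $L(\xi)\neq0$, define an element of $U_b$ by
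\[
\omega_L(\xi)=\begin{cases}
L(\xi)^{h(p-1)/b},&L\text{ rational},\ b\mid p-1,\\
L(\xi)^{h(p^2-1)/b},&L\text{ quadratic},\ b\mid p+1.
\end{cases}
\]

\begin{Proposition}\label{zeros}
Let $G$ be a light form with at least $\delta p$ zeros, written as in (\ref{dec}). Then $2\le t\le s=O(1)$, and there are coprime integers $1\le h\le b=O(1)$ with the following properties.
\begin{enumerate}
\item $j=hp/b+O(1)$. If $b=1$, then $s=2$.
\item After scaling and reordering, the $L_i$ consist of $u$ rational forms $L_1,\dots,L_u$, and of $v$ quadratic forms $L_{u+1},\dots,L_{u+v}$ together with their conjugates. If $u>0$ then $b\mid p-1$, and if $v>0$ then $b\mid p+1$.
\item There are nonzero $g_1,\dots,g_u\in\K(T)$ and $\zeta_1,\dots,\zeta_v\in U_b$ such that all but $O(1)$ zeros $[\xi]$ of $G$ satisfy
\begin{equation}\label{cond}
\sum_{i=1}^u\omega_{L_i}(\xi)g_i=0,\qquad \omega_{L_{u+l}}(\xi)=\zeta_l\quad(l\le v).
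\end{equation}
\item If $t=2$, the zeros of $G$ consist of a coset of order $d=(p\mp1)/b$ defined by $L_1,L_2$, and at most $s-2$ further points.
\end{enumerate}
\end{Proposition}

The first equation in (\ref{cond}) is an identity in $\K(T)$. Both conditions are unchanged when $\xi$ is multiplied by an element of $\F_p^*$.

\begin{IEEEproof}
Since $j\ge\delta p$, (\ref{srange}) gives $s<4/\delta$. As $G$ has more than $s$ zeros, $t\ge2$. The assertions do not depend on coordinates, so take $L_i=X+\beta_iY$. Put $N=j+1-s$ and $y_i=(T+\beta_i)^N$. Then
\[
g(T):=G(T,1)=\sum_ic_iy_i,
\]
where $c_i=C_i(T,1)(T+\beta_i)^{s-e_i}$ is nonzero of degree less than $s$. Below, a \emph{root} is a root of $g$ in $\F_p$ other than the $-\beta_i$.

\emph{Part 1.} Lemma \ref{step} gives $bN=hp+r$ with $b,r=O(1)$. Since $\delta p/2\le N<p$, we have $1\le h\le b$. Dividing $b,h,r$ by $\gcd(b,h)$ makes $b$ and $h$ coprime. If $b=1$, then $j=p-O(1)$, and $\nu(G)<2p$ forces $s=2$.

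\emph{Part 2.} We prove in addition that, at all but $O(1)$ roots $a$,
\begin{equation}\label{parts}
\sum_{i\in I}c_i(a)y_i(a)=0
\end{equation}
whenever $I$ indexes all the rational forms or one conjugate pair. For $b=1$ we have $t=2$, and both assertions follow from Lemma \ref{syl}. Let $b\ge2$.

For $a\in\F_p$ we have $y_i(a)^b=R_i(a)$, provided $a\ne-\beta_i$, where
\[
R_i(T)=(T+\beta_i^p)^h(T+\beta_i)^r .
\]
Adjoin to $\K(T)$ a $b$-th root $z_i$ of each $R_i$. This gives a Galois extension of degree at most $b^t$. For $\omega\in U_b^t$, the function $F_\omega=\sum_i\omega_ic_iz_i$ has $O(1)$ poles counted with multiplicity. So it is zero or has $O(1)$ zeros.

Given a root $a$, choose a place above $a$. At that place $y_i(a)=\omega_iz_i$ for some $\omega\in U_b^t$, and $F_\omega$ vanishes. Thus for all but $O(1)$ roots, the corresponding $F_\omega$ is identically zero.

Write $i\sim i'$ if $z_i/z_{i'}\in\K(T)$. Each $z_i$ is an eigenvector of the Galois group, and inequivalent indices give different characters. So $F_\omega=0$ forces the sum over each equivalence class to be zero. Hence (\ref{parts}) holds for each class, and no class is a singleton.

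Let $i\sim i'$ with $i\ne i'$. Then $R_i/R_{i'}$ is a $b$-th power, so its order at $-\beta_i$ is divisible by $b$. Since $r\equiv-hp\pmod b$ and $\gcd(h,b)=1$, this says
\[
p\equiv\mathbf 1[\beta_i^p=\beta_i]-\mathbf 1[\beta_{i'}^p=\beta_i]\pmod b .
\]
The right side cannot be zero, because $b\nmid p$. Therefore either $\beta_i\in\F_p$ and $b\mid p-1$, or $\beta_{i'}^p=\beta_i$ and $b\mid p+1$. The same holds with $i$ and $i'$ exchanged. It follows that a class either contains only rational forms or is a single conjugate pair. This proves Part 2 and (\ref{parts}).

\emph{Part 3.} If $u>0$, write $N=h(p-1)/b+\kappa$ with an integer $\kappa=O(1)$, and put $g_i=c_i(T+\beta_i)^\kappa$. For the rational forms, (\ref{parts}) becomes $\sum_{i\le u}\omega_{L_i}(a,1)g_i(a)=0$. Each of the $b^u$ rational functions $\sum_{i\le u}\omega_ig_i$ is zero or has $O(1)$ zeros. This gives the first condition in (\ref{cond}).

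For a conjugate pair $i,i'$, write instead $N=h(p+1)/b+\kappa$, and put $\tau=(T+\beta_{i'})/(T+\beta_i)$. As $\tau(a)=(a+\beta_i)^{p-1}$, (\ref{parts}) becomes
\[
c_i(a)+\omega_{L_i}(a,1)\,c_{i'}(a)\,\tau(a)^\kappa=0 .
\]
The function $c_i+\zeta c_{i'}\tau^\kappa$ is zero for at most one $\zeta\in U_b$, and otherwise has $O(1)$ zeros. This gives the second condition.

\emph{Part 4.} Let $t=2$ and $\tau=L_2/L_1$. Since there are more than $O(1)$ roots, Part 3 supplies, in either case, an identity $c_1+\zeta c_2\tau^\kappa=0$ with $\zeta\in U_b$ and $N=hd+\kappa$. Hence
\begin{equation}\label{two}
G=C_1L_1^{\,j+1-e_1}\big(1-\zeta^{-1}\tau^{hd}\big).
\end{equation}
The map $z\mapsto z^{hd}$ takes $U_{p\mp1}$ onto $U_b$ with kernel $U_d$. So the last factor vanishes at exactly $d$ points of $\PP$. This shows $d\le j<p$, so these points form a coset of order $d$.

Every other zero of $G$ is a zero of $C_1L_1$, so there are at most $e_1$ of them. By symmetry there are at most $e_2$. For $s\ge3$ we have $\min\{e_1,e_2\}\le s-2$. For $s=2$ there are none, since the $C_i$ are constants and $G\ne0$ where $L_1=0$.
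\end{IEEEproof}

Two further lemmas count the solutions of (\ref{cond}).

\begin{Lemma}\label{weil}
Let $b,l=O(1)$, and let $L_1,\dots,L_l$ be forms for which $\omega_{L_i}$ is defined. Suppose none is proportional to another or to the conjugate of another. For uniform $\xi\in\F_p^2$, the vector $(\omega_{L_i}(\xi))_i$ takes each value in $U_b^l$ with probability $b^{-l}+O(p^{-1/2})$.
\end{Lemma}
\begin{IEEEproof}
Choose coordinates in which each $L_i$ is proportional to some $X+\beta_iY$. We use Weil's bound in the following form \cite{katz,wan}. If $\beta_1,\dots,\beta_l\in\F_{p^2}$ have distinct minimal polynomials, and $\chi_i$ are multiplicative characters of $\F_p(\beta_i)$, not all trivial, then
\[
\Big|\sum_{a\in\F_p}\prod_i\chi_i(a+\beta_i)\Big|\le2l\sqrt p .
\]
Apply it to $\xi=\lambda(a,1)$ for each $\lambda\in\F_p^*$, and use orthogonality of the characters of $U_b^l$.
\end{IEEEproof}

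\begin{Lemma}\label{anti}
Let $b\ge2$ and $p>6^b$. Let $g_1,\dots,g_u$, $u\ge1$, be nonzero vectors over $\K$. Let $\theta_u$ be the probability that $\sum_i\omega_ig_i=0$ for uniform $\omega\in U_b^u$. Then $\theta_u\le1/b$. If $u\ge3$, then $\theta_u<1/b$ and $\theta_u\le(u-1)/b^2$.
\end{Lemma}
\begin{IEEEproof}
The first bound follows by fixing all but one $\omega_i$. We claim that for $z\ne0$, the equation $\omega g_1+\omega'g_2=z$ has at most $\min\{2,b-1\}$ solutions in $U_b^2$. Distinct solutions differ in $\omega$, in $\omega'$, and in $\omega/\omega'$. If there were $b$ of them, adding the equations would give $bz=0$.

Suppose there are three. The determinant with rows $(\omega,\omega',1)$ is then zero in $\K$. Lift its entries to complex roots of unity along a homomorphism $\mathbb Z[e^{2\pi i/b}]\to\K$. The norm of the lifted determinant is divisible by $p$ and has absolute value at most $6^b$, so it is zero. The three lifted pairs thus satisfy a nontrivial relation $\alpha\omega+\alpha'\omega'=\alpha''$ over $\mathbb C$. By the distinctness noted above, none of $\alpha,\alpha',\alpha''$ is zero. Then the three distinct points $\alpha\omega$ lie on a circle centered at $0$ and on a circle centered at $\alpha''$, which is impossible. The claim follows.

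Let $\theta'$ be the probability that $\sum_{i\ge3}\omega_ig_i=0$. Then
\[
\theta_u\le\frac{\theta'}b+(1-\theta')\frac{\min\{2,b-1\}}{b^2}.
\]
Since $\theta'\le1/b$, and $\theta'=0$ when $u=3$, both remaining bounds follow.
\end{IEEEproof}

\subsection{Sharp Bounds for Arbitrary Parallel Classes}
\begin{Theorem}\label{dich}
Fix $\delta\in(0,1)$. Let $p$ be a sufficiently large prime, $\delta p\le\gamma\le p-1$, $|A|=\gamma$ and $W=\spark(H_A)$. Then at least one of the following holds.
\begin{enumerate}
\item There is a coset $Z$ of some order $d$ such that $|A\setminus Z|<2/\delta$ and $W\ge d\,(2+|A\setminus Z|)$.
\item $W>2D(\gamma)$ and $W>2\sqrt{\gamma p}$.
\end{enumerate}
\end{Theorem}
\begin{IEEEproof}
We have $W<2p$ by Proposition \ref{upper}. Take $G$ from Theorem \ref{moment} and apply Proposition \ref{zeros}.

Suppose $t=2$. Let $Z$ be the coset in Part 4 and $e=|A\setminus Z|$. Then $s\ge e+2$. Also $j\ge d+e$, since $G$ vanishes on $Z\cup A$. Therefore
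\[
W\ge s(j+2-s)\ge(e+2)(j-e)\ge(e+2)d .
\]
As $d\ge\gamma-e\ge\delta p-O(1)$ and $W<2p$, we get $e<2/\delta$. This is the first alternative.

Suppose $t=u+2v\ge3$, so that $b\ge2$. By Lemma \ref{weil} and (\ref{cond}),
\[
\gamma\le\theta p+O(\sqrt p),\qquad\theta=\theta_ub^{-v},
\]
where $\theta_0=1$. If $v\ge1$, then $v\ge2$ or $u\ge1$, so $\theta\le b^{-2}$. If $v=0$, Lemma \ref{anti} applies with $u=t$. In both cases $\theta<1/b$ and $\theta\le(t-1)/b^2$.

Since $\theta$ is a multiple of $b^{-t}$, the first inequality gives $\gamma<(p-1)/b$ for large $p$. As $b$ divides $p-1$ or $p+1$, it follows that $D(\gamma)\le(p+1)/b$. On the other hand,
\[
W\ge\nu(G)\ge tp/b-O(1)>2(p+1)/b .
\]
The second inequality gives $W^2/(\gamma p)\ge t^2/(t-1)-o(1)>4$.
\end{IEEEproof}

\begin{Theorem}\label{main}
Fix $\delta\in(0,1)$. For every sufficiently large prime $p$ and $\delta p\le\gamma\le p-1$, the following hold.
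\begin{enumerate}
\item The minimum over all sets of $\gamma$ classes satisfies
\[
2D(\gamma-2/\delta)\le\min_A\spark(H_A)\le2D(\gamma).
\]
\item Suppose $\mathcal D$ has no element in $[\gamma-2/\delta,\gamma)$, which excludes at most $10/\delta^2$ values of $\gamma$. Then
\begin{equation}\label{new}
\spark(H_A)\ge2D(\gamma),
\end{equation}
with equality if and only if $A$ lies in a coset of order $D(\gamma)$.
\item If $\gamma\ge(p+3)/2$, then $\spark(H_A)=2p-2$ for every $A$.
\end{enumerate}
\end{Theorem}
\begin{IEEEproof}
Taking $A$ inside a coset of order $D(\gamma)$ gives the upper bound. In the first alternative of Theorem \ref{dich} we have $d\ge\gamma-2/\delta$, so both alternatives imply the lower bound in Part 1.

In Part 2 the two bounds agree. Equality forces the first alternative with $d=D(\gamma)$ and $A\subset Z$. At most $5/\delta$ elements of $\mathcal D$ exceed $\delta p/2$, and each excludes at most $2/\delta$ values of $\gamma$.

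For Part 3, suppose $W<2p-2$ and return to the proof of Theorem \ref{dich}. Since $D(\gamma)=p-1$, we must have $t=2$. If $s\ge4$, then $W\ge4(j-2)\ge2p-2$, so $s\le3$. From $2d\le W$ we get $d\le(p+1)/2$, while $d\ge\gamma-(s-2)$. Hence $s=3$ and $d=(p+1)/2$. This $d$ does not divide $p-1$, so $L_1,L_2$ are conjugate. But then $e_1=e_2$ and $s$ is even, a contradiction.
\end{IEEEproof}

\begin{Remark}
Under the assumptions of Part 2, the $\ell_0$ guarantee $k<\gamma$ of \cite{xia} improves to $k<D(\gamma)$. No larger range is valid for all $H_A$.
\end{Remark}

\subsection{Parallel Classes with the Largest Spark}
Call a form \emph{trivial} if it is a nonzero multiple of $L_1^{p-1}-L_2^{p-1}$ by a scalar, with $L_1,L_2$ independent and rational. It has $p-1$ zeros and is therefore squarefree.

\begin{Lemma}\label{triv}
If every light form vanishing on $A$ is trivial, then
\begin{equation}\label{max}
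\begin{aligned}
\spark(H_A)&=2p-2,\\
\spark(H_{A,\rho})&=2p\quad(2\le\rho\le p-2).
\end{aligned}
\end{equation}
\end{Lemma}
\begin{IEEEproof}
The upper bounds are in Proposition \ref{upper}. A trivial form has $j=p-1$ and $s\ge2$, so Theorem \ref{moment} gives the first equality.

Suppose $\spark(H_{A,\rho})<2p$. Reducing modulo $p$ and extending by zero gives a null vector $f\ne0$ of $H_A$, of weight below $2p$, that vanishes on two parallel lines. Its form $G$ is trivial, so $\Lambda$ vanishes in degrees below $p-1$. Consequently (\ref{interp}) has degree $p-1$, with leading form
\[
\sum_i\Lambda(x^{p-1-i}y^i)\,x^iy^{p-1-i}=G(y,-x).
\]
A polynomial of degree below $p$ that vanishes on a line is divisible by the equation of that line. The two parallel lines thus give a square factor of $G(y,-x)$, a contradiction.
\end{IEEEproof}

\begin{Theorem}\label{best}
The equalities (\ref{max}) hold in the following cases.
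\begin{enumerate}
\item $A=\{[a:1]:0\le a<\gamma\}$, where $\delta p\le\gamma\le p-1$ and the prime $p$ is large in terms of $\delta$.
\item With probability at least $1-e^{-\gamma/3}$, when $A$ is a uniformly random set of $\gamma$ classes, $6\sqrt p\le\gamma\le p-1$, and the prime $p$ exceeds an absolute constant.
\end{enumerate}
\end{Theorem}
\begin{IEEEproof}
We verify the hypothesis of Lemma \ref{triv}.

\emph{Part 1.} Let a light form $G$ vanish on $A$, and apply Proposition \ref{zeros}. If $b=1$, then $s=t=2$. Since $d\le j<p$, the pair is split and $d=j=p-1$. By (\ref{two}), $G$ is trivial.

Suppose $b\ge2$, and fix $l=O(1)$ with $2^{-l}<\delta/2$. Let $\varphi(\xi)=(\xi_1+\xi_2,\xi_2)$. Composition with $\varphi^k$ fixes $Y$ and sends $X+\beta Y$ to $X+(\beta+k)Y$. We can therefore choose nonnegative integers $k_1,\dots,k_l=O(1)$ greedily, so that all the shifts by $\varphi^{k_1},\dots,\varphi^{k_l}$ of those $L_i$ not proportional to $Y$ are pairwise nonproportional. There is at least one such $L_i$, because $t\ge2$.

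For $\gamma-O(1)$ points $[\xi]$, all of $\varphi^{k_1}\xi,\dots,\varphi^{k_l}\xi$ lie in $A$ and satisfy (\ref{cond}). Apply Lemma \ref{weil} to the shifted forms, taking one from each conjugate pair, together with $Y$ if it occurs among the $L_i$. At each shift, (\ref{cond}) determines the value of $\omega$ for one form belonging to that shift alone, once the remaining values are given. So the proportion of such points is at most $b^{-l}+O(p^{-1/2})$. This contradicts $\gamma\ge\delta p$.

\emph{Part 2.} Let $G$ be light and not trivial. We claim that it vanishes on at most a fraction $\min\{2/3,4/s\}$ of $\PP$. The bound $4/s$ follows from (\ref{srange}). If $s\ge3$, then $3(j-1)<2p$, so $j\le2(p+1)/3$. If $s\le2$ and $t=1$, there are at most two zeros. If $s=t=2$, the zeros solve $\tau^j=\mathrm{const}$ in $U_{p\mp1}$, so their number is $0$ or $\gcd(j,p\mp1)$. This is at most $(p+1)/2$ unless $G$ is trivial. The claim follows.

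There are at most $p^{2s+1}$ forms with given $j$ and $s$. Indeed, there are at most $p^{s+1}$ choices of a nonzero apolar form of degree $s$, and each leaves an $s$-dimensional space of functionals $\Lambda$. Only $j\ge\gamma$ matters, and then $s<4p/\gamma\le\gamma/9$. A union bound over fewer than $p^2$ pairs $(j,s)$ bounds the failure probability by
\[
\max_{s\le\gamma/9}\ p^{2s+3}\min\{2/3,4/s\}^\gamma .
\]
For $s\le4p^{1/4}$ this is at most $p^{8p^{1/4}+3}(2/3)^\gamma$. For larger $s$ it is at most $p^{3-\gamma/36}$. Both are below $e^{-\gamma/3}$ for large $p$.
\end{IEEEproof}

\begin{Remark}
All lower bounds were proved over $\F_p$, and the vectors in Proposition \ref{upper} have entries $0,\pm1$. So Theorems \ref{dich}--\ref{best} also hold for the minimum distance of the $p$-ary codes with these parity-check matrices.
\end{Remark}

Table \ref{tab} collects the exact values.

\begin{table}[htbp]
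\centering
\caption{Spark of $H_A$ for Large Primes $p$ and $\gamma\le p-1$}\label{tab}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|c|}
\hline
classes&range of $\gamma$&spark\\ \hline\hline
worst choice&$\gamma\ge\delta p$, not exceptional&$2D(\gamma)$\\ \hline
every choice&$\gamma\ge(p+3)/2$&$2p-2$\\ \hline
consecutive slopes&$\gamma\ge\delta p$&$2p-2$\\ \hline
almost every choice&$\gamma\ge6\sqrt p$&$2p-2$\\ \hline
\end{tabular}
\end{table}

\section{Examples}\label{sec:ex}
In each example $p$ is a sufficiently large prime. The congruence conditions are met by infinitely many primes, by Dirichlet's theorem.

\begin{Example}\label{ex1}
Let $\gamma=\lceil cp\rceil$ with $0<c<1$ fixed, as in \cite[Remark 1]{xia}. Every $d\in\mathcal D$ with $d\ge\gamma-2/c$ equals $(p\mp1)/b$ for some $b\le\lfloor1/c\rfloor$. Theorem \ref{main} gives, for every $A$,
\[
\spark(H_A)\ge\frac{2(p-1)}{\lfloor1/c\rfloor}.
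\]
This is attained when $1/c$ is not an integer and $\lfloor1/c\rfloor$ divides $p-1$. Thus the constant $2c$ from (\ref{old}) is replaced by the step function $2/\lfloor1/c\rfloor$.
\end{Example}

\begin{Example}
For suitable primes the gain is much larger. In Example \ref{ex1}, take $p\equiv5\pmod{72}$ and $p\equiv2\pmod\ell$ for every prime $5\le\ell\le1/c$. Each $b\notin\{1,2,3,4,6\}$ is divisible by $8$, $9$, $12$ or a prime $\ell\ge5$. If also $b\le1/c$, it therefore divides neither $p-1$ nor $p+1$. So every choice of $\lceil cp\rceil$ classes has spark at least $(p-1)/3$, however small the fixed ratio $c$ is.
\end{Example}

\begin{Example}
The exceptions in Theorem \ref{main} cannot all be removed. Take $p\equiv5\pmod{72}$, $p\equiv2\pmod{385}$ and $p\equiv1\pmod{13}$. Put $d=(p-1)/13$ and $\gamma=d+1$, so that $D(\gamma)=(p+1)/6$. Let $A$ be a coset of order $d$ together with one more class. From the null vector of weight $2d$ for the coset, subtract a nontrivial translate of it along the new class. The result is a null vector of $H_A$. It is nonzero, because a nonzero function invariant under that translation has weight at least $p$. Hence $\spark(H_A)\le4d<2D(\gamma)$.
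\end{Example}

\section{Conclusions and Discussions}\label{sec:con}
In planes of large prime order, with $m/n$ bounded below, the optimal replacement for the bound $2\gamma$ is $2D(\gamma)$, apart from boundedly many values of $\gamma$. Consecutive slopes reach the largest spark that the construction allows. These results concern the exact limits of this family; expander matrices \cite{bgiks} give better tradeoffs between $k$ and $m$.

Three restrictions remain. First, the threshold on $p$ supplied by Lemma \ref{step} is very large, and the proof does not cover $\gamma=p^{1-\varepsilon}$ for arbitrary classes. Second, the argument needs prime order, so it says nothing about the planes of order $2^r$ used for the class-II experiments in \cite{xia}. Third, our bounds are for $\ell_0$-minimization. We do not know the exact worst-case $\ell_1$ threshold when $\gamma\notin\mathcal D$.

\appendix[Proof of Lemma \ref{step}]
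Fix a multiple $B$ of $2\sigma$ with $B\ge8\sigma/\eta$. Put
\[
M=B^2/(2\sigma),\qquad E=M\sigma+B+B\sigma .
\]
Let $y_i=(T+\beta_i)^N$ and $\Pi=\prod_i(T+\beta_i)$. For $P\in\K[T,V,Y_1,\dots,Y_t]$ define
\begin{align*}
\Psi_P(T)&=P(T,T^p,y_1,\dots,y_t),\\
\nabla P&=\Pi\,\partial_TP+N\sum_i\frac{\Pi}{T+\beta_i}\,Y_i\,\partial_{Y_i}P .
\end{align*}
Then $\Psi_{\nabla P}=\Pi\,\Psi_P'$. The operator $\nabla$ raises the degree in $T$ by at most $\sigma$, does not raise the degree in $V$, and preserves homogeneity in the $Y_i$.

\emph{An auxiliary polynomial.} We seek $P\ne0$, homogeneous of degree $B$ in the $Y_i$, with $\deg_TP<E$ and $\deg_VP<B$. We require that for $0\le l<M$, the polynomial $\nabla^lP$ becomes zero under the substitution
\[
V=T,\quad Y_i=c_tS_i\ \ (i<t),\quad Y_t=-\sum_{i<t}c_iS_i ,
\]
where $S_1,\dots,S_{t-1}$ are new variables. The substituted polynomial is homogeneous of degree $B$ in the $S_i$ and has degree less than $2E$ in $T$. So there are at most $2ME\binom{B+t-2}{t-2}$ homogeneous linear conditions. The number of unknowns is
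\[
EB\binom{B+t-1}{t-1}>\frac{EB^2}{\sigma}\binom{B+t-2}{t-2}.
\]
Since $B^2/\sigma=2M$, such a $P$ exists.

Let $a\in\F_p$ satisfy $g(a)=0$ and $c_t(a)\Pi(a)\ne0$. Setting $T=a$ and $S_i=y_i(a)/c_t(a)$ gives $V=a^p$ and $Y_i=y_i(a)$ for all $i$. Hence $(\Pi\,d/dT)^l\Psi_P$ vanishes at $a$ for $l<M$. As $M<p$, it follows that $(T-a)^M$ divides $\Psi_P$. Also $\deg\Psi_P\le2Bp$ when $p\ge E$. If $\Psi_P\ne0$, then $g$ would vanish at no more than
\[
2\sigma+2Bp/M\le2\sigma+\eta p/2<\eta p
\]
points of $\F_p$. Therefore $\Psi_P=0$.

\emph{Eliminating monomials.} Write $P=\sum_{\alpha\in I}P_\alpha(T,V)Y^\alpha$ with every $P_\alpha\ne0$. Here $|I|\le J:=(B+1)^\sigma$. If $|I|\ge2$, choose $\alpha'\in I$ and form
\[
P^*=P_{\alpha'}\nabla P-Y^{-\alpha'}\nabla\big(P_{\alpha'}Y^{\alpha'}\big)\,P .
\]
This is a polynomial with $\Psi_{P^*}=0$. Its coefficient of $Y^\alpha$ is
\[
\Pi P_\alpha P_{\alpha'}\Big(\frac{\partial_TP_\alpha}{P_\alpha}-\frac{\partial_TP_{\alpha'}}{P_{\alpha'}}+N\sum_i\frac{\alpha_i-\alpha'_i}{T+\beta_i}\Big),
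\]
which is zero for $\alpha=\alpha'$. If it is nonzero for every other $\alpha\in I$, replace $P$ by $P^*$ and repeat.

Each replacement removes exactly one monomial and changes a bound $\Delta$ on the degree in $T$ to $2\Delta+\sigma$. So all degrees in $T$ stay below $R:=2^J(E+\sigma)$. Take $p>R$. We can never have $|I|=1$, since a nonzero $P_\alpha$ of degree below $p$ in $T$ satisfies $P_\alpha(T,T^p)\ne0$.

At some stage, then, the expression in parentheses vanishes for some $\alpha\ne\alpha'$. Choose $i$ with $\alpha_i\ne\alpha'_i$, and take the residue at $T=-\beta_i$ over the field $\K(V)$. This gives
\[
N(\alpha_i-\alpha_i')\equiv\operatorname{ord}P_{\alpha'}-\operatorname{ord}P_\alpha\pmod p,
\]
where the orders of vanishing at $-\beta_i$ lie between $0$ and $R$. The lemma follows with $b=|\alpha_i-\alpha_i'|\le B\le R$.\hfill$\blacksquare$

\end{document}
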